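# Unlabeled Data and Label-Preserving Distribution Shift: The Optimal Approximation Factors Are 2 and 3

Claude

*Autonomous unpublished manuscript*

## Abstract

Carmon et al. showed that unlabeled data closes a sample complexity gap for adversarial robustness, and asked whether it also helps non-adversarial notions of robustness. We answer this question for the worst-case error over a family of label-preserving shifts, which reweight inputs and then move them.

Suppose that the input distribution is known, on a finite space of any size, and that the weights are bounded. Suppose also that the family contains the unshifted distribution and the reweighting part of each shift. Then, for every VC class, error $3\,\mathrm{OPT}+\varepsilon$ is attainable with a number of labels that is independent of the size and complexity of the family. If the shifts only reweight, as in worst-group error, the factor improves to 2. The learned classifiers may be randomized. Both factors are optimal: any smaller factor can require labels in proportion to the logarithm of the family's size.

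The unlabeled data is essential. In a $D$-dimensional Gaussian model with halfspace subpopulations, $D-2$ labeled examples leave the worst-group error at 49% or more, while $O(1)$ labels and $O(D\log D)$ unlabeled examples reduce it to 3%. Our results are statistical, and we do not claim computational efficiency.

## 1 Introduction

A classifier with low average error can fail on a subpopulation, or after a routine change in its inputs. A common remedy is to minimize the worst error over a family of test distributions. One would like this family to be very large, since the relevant shift is not known in advance. However, the usual sample bounds grow with the complexity of the family: the number of groups, their VC dimension, or the entropy of a class of density ratios.

For adversarial perturbations in the Gaussian model of Schmidt et al. [1], Carmon et al. [2] proved that the extra data needed for robustness can be unlabeled. Their method, robust self-training, fits a standard classifier and then trains robustly on its pseudo-labels. They conclude by asking whether non-adversarial robustness can benefit in the same way.

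Reweighting creates an obstacle that perturbation does not. Perturbing the inputs leaves the fraction of wrong pseudo-labels unchanged. Reweighting can concentrate on the wrong ones, so a pseudo-labeler with 1% error may be wrong on all of a group of mass 1%. Checking the pseudo-labels on every group would seem to require the very labels that we hope to save.

We show that this check is unnecessary. Let OPT be the best worst-case error in a hypothesis class. Under the assumptions of Section 2, we prove three things.

1. **The complexity of the family costs no labels.** With a known input distribution and bounded weights, we attain $3\,\mathrm{OPT}+\varepsilon$ for general shifts and $2\,\mathrm{OPT}+\varepsilon$ for reweightings. For a class of VC dimension $d$ and groups of mass at least $\alpha$, it suffices to have $\tilde O(d/(\alpha\varepsilon^2))$ labels, however many groups there are. If the input distribution is unknown, the VC dimension of the groups enters only the number of unlabeled examples.

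2. **Supervised learning cannot match this.** With two hypotheses and halfspace groups in $\mathbb R^D$, it can take $D-1$ examples to do noticeably better than chance, even when OPT is small.

3. **The factors 2 and 3 are exact thresholds.** Below them, the logarithm of the family's size returns to the label count, even with unlimited unlabeled data. For reweightings, factors above 2 and input distributions without heavy atoms, we also determine the best additive error for every family. This is tight up to a logarithm, in the worst case over classes of a given VC dimension.

The main observation is that the labelings under which a hypothesis has worst-case error at most $t$ form a convex set, and unlabeled data determines this set. We cannot afford to estimate the true labeling. We can, however, find pseudo-labels close to a convex set that contains it, at a cost that depends on the number of candidate sets and not on their shape. This is enough for self-training.

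Section 2 gives definitions, Section 3 states the results, and Section 4 describes the algorithm. Section 5 discusses earlier work. All proofs are in the supplementary material.

## 2 Setup

**Semi-supervised classification task.** An input $x\in\mathcal X$ has distribution $\mu$. Its label $y$ lies in a finite set and has conditional distribution $p^\star(\cdot\mid x)$. The learner receives $n\ge2$ independent labeled examples. It also receives either $\mu$ itself or $m$ independent unlabeled examples.

When $\mu$ is given, we take $\mathcal X$ to be finite, for example the set of all digital images. No bound depends on $|\mathcal X|$. Theorems 1 and 5 allow general input spaces, with the usual measurability conventions.

Hypotheses $h\in\mathcal H$ are deterministic, but the learner may output a randomized classifier. We identify a conditional distribution $p$ with the classifier that samples its prediction from $p(\cdot\mid x)$. Labels are in $\{0,1\}$ whenever we mention VC dimension, and then $p(x)$ denotes the probability of label 1. VC dimensions are at least 1, and $C$ denotes a universal constant.

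**Shifts.** A *shift* is a kernel $K(x,x')\ge0$ whose *weight* $w_K(x)=\sum_{x'}K(x,x')$ satisfies $\mathbb E_\mu w_K\le1$. It reweights $x$, moves it to $x'$, and keeps its label. A *reweighting* is a shift that moves nothing, and we identify it with its weight.

A family $\mathcal K$ of shifts is *admissible* if it contains the reweighting $w\equiv1$ and, for every $K\in\mathcal K$, the reweighting $w_K$. We write $\mathcal W$ for the set of reweightings in $\mathcal K$.

**Error metrics.** If labels follow $p$, define
$$
\mathrm{err}_K(f;p)=\sum_{x,x',y}\mu(x)\,p(y\mid x)\,K(x,x')\,\mathbb P(f(x')\ne y),
\qquad R(f;p)=\sup_{K\in\mathcal K}\mathrm{err}_K(f;p).
$$
Let $R_{\mathcal W}$ denote the same supremum over $\mathcal W$. The robust error is $R(f)=R(f;p^\star)$, and $\mathrm{OPT}=\inf_{h\in\mathcal H}R(h)$. For finite $\mathcal X$ we may assume that $\mathcal K$ is closed, since taking the closure changes no error.

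This definition covers covariate shifts, families of corruptions or transformations, adversarial perturbations, and their combinations. An important case is the *worst-group error* for a family $\mathcal G$ of subsets of $\mathcal X$ that includes $\mathcal X$ itself:
$$
R(f)=\sup_{G\in\mathcal G}\frac{\mathbb P(f(x)\ne y,\ x\in G)}{\max\{\mu(G),\alpha\}},\qquad \alpha\in(0,1].\tag{1}
$$
This bounds the conditional error on every group of mass at least $\alpha$. It equals the largest conditional error when all groups have at least that mass.

**Amplification.** The following function measures how much a shift can enlarge an event of probability $\gamma$:
$$
\omega(\gamma)=\sup\big\{\mathbb E_\mu[w\phi]:\ w\in\mathcal W,\ \phi:\mathcal X\to[0,1],\ \mathbb E_\mu\phi\le\gamma\big\}.
$$
We have $\omega(\gamma)\ge\min\{\gamma,1\}$, and $\omega(a\gamma)\le a\,\omega(\gamma)$ for $a\ge1$. If all weights are at most $B$, then $\omega(\gamma)\le B\gamma$. If they satisfy $\mathbb E_\mu w^2\le\rho$, then $\omega(\gamma)\le\sqrt{\rho\gamma}$.

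## 3 Theoretical results

### 3.1 Supervised learning in a Gaussian model

**Gaussian model.** An input is a pair $(z,b)\in\mathbb R^D\times\{0,1\}$. The groups are the whole space and the closed halfspaces in $z$, so their VC dimension is $D+1$. The two hypotheses are $h_0(z,b)=0$ and $h_1(z,b)=b$.

The unknown parameters are a unit vector $v$ and a bit $j$. Given $\alpha\in(0,1/2)$ and $\tau>0$, draw $\xi\sim\mathcal N(0,I-vv^\top)$ and, independently, one of three types.

| Type | Probability | $z$ | $b$ | $y$ |
|---|---|---|---|---|
| I | $\alpha$ | $\xi+\tau v$ | 1 | $j$ |
| II | $\alpha$ | $\xi$ | 1 | $1-j$ |
| III | $1-2\alpha$ | $\xi$ | 0 | 0 |

Both hypotheses have standard error $\alpha$. The mistakes of $h_j$ are diluted in every halfspace, while a single halfspace isolates the mistakes of $h_{1-j}$.

**Theorem 1.** *In this model, the worst-group error (1) satisfies $\mathrm{OPT}\le\alpha/(1-\alpha)$. For every $D\ge4$ there is $\tau>0$ such that every learner with at most $D-2$ examples in total has $\mathbb E\,R(\hat f)\ge0.49$ for some $(v,j)$.*

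Standard pseudo-labels do not help here. Empirical risk minimization over $\{h_0,h_1\}$, with ties broken at random, selects $h_{1-j}$ with probability $1/2$ at every sample size. This hypothesis fits its own pseudo-labels perfectly and has worst-group error 1.

### 3.2 Semi-supervised learning with a known input distribution

Meta-Algorithm 1 in Section 4 produces soft pseudo-labels $\hat p$ and a hypothesis $\hat h\in\mathcal H$ trained robustly on them.

**Theorem 2.** *Let $\mu$ be known, $\mathcal K$ admissible and $\mathcal H$ finite. For $\delta\in(0,1)$ put*
$$
\gamma=\frac{\log(2|\mathcal H|(n+1)/\delta)}{n},\qquad \Delta=5\sqrt{\mathrm{OPT}\cdot\omega(\gamma)}+6\,\omega(\gamma).
$$
*With probability at least $1-\delta$,*
$$
R_{\mathcal W}(\hat p;p^\star)\le2\,\mathrm{OPT}+\Delta
\qquad\text{and}\qquad
R(\hat h)\le3\,\mathrm{OPT}+2\Delta .
$$

Apart from OPT, the family enters these bounds only through $\omega$. If $\mathcal K$ consists of reweightings, then $R=R_{\mathcal W}$, so the pseudo-labeler itself attains the factor 2. Running the algorithm on a cover of $\mathcal H$ gives the following.

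**Corollary 3.** *Let $\mu$ be known, let $\mathcal K$ be an admissible family of reweightings, and let $\mathcal H$ have VC dimension $d$. With probability at least $1-\delta$,*
$$
R(\hat p)\le2\,\mathrm{OPT}+C\Big(\sqrt{\mathrm{OPT}\cdot\omega(\gamma)}+\omega(\gamma)\Big),
\qquad\text{where }\gamma=\frac{d\log n+\log(1/\delta)}{n}.
$$

When shifts move inputs, two hypotheses that agree under $\mu$ can have very different robust errors, so a cover under $\mu$ is not enough. A second algorithm retains the factor 3 for every VC class, with a larger polynomial dependence on the accuracy and the weight bound.

**Theorem 4.** *Let $\mu$ be known, let $\mathcal K$ be admissible with weights at most $B$, and let $\mathcal H$ have VC dimension $d$. For $\varepsilon,\delta\in(0,1/2)$, there is a learner that uses*
$$
C\,\frac{B^3}{\varepsilon^4}\Big(d\log\frac B\varepsilon+\log\frac1\delta\Big)
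$$
*labels and, with probability at least $1-\delta$, returns a mixture $\hat f$ of hypotheses with $R(\hat f)\le3\,\mathrm{OPT}+\varepsilon$.*

### 3.3 Semi-supervised learning with finitely many unlabeled examples

**Theorem 5.** *Consider the worst-group error (1), where $\mathcal H$ and $\mathcal G$ have VC dimensions $d$ and $d_{\mathcal G}$, and $\mu$ is unknown. Let $\varepsilon,\delta\in(0,1/2)$, and suppose that*
$$
n\ge C\,\frac{(\mathrm{OPT}+\varepsilon)\,(d\log n+\log(1/\delta))}{\alpha\varepsilon^2}.
$$
*Put $L=(d+d_{\mathcal G})\log m+\log(1/\delta)$. There are learners with the following guarantees, each holding with probability at least $1-\delta$.*

*(a) If $m\ge CL/(\alpha\varepsilon^2)$, the output lies in $\mathcal H$ and has robust error at most $3\,\mathrm{OPT}+\varepsilon$.*

*(b) If $m\ge CL/(\alpha^2\varepsilon^4)$, the output is a randomized classifier with robust error at most $2\,\mathrm{OPT}+\varepsilon$.*

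The number of labels does not depend on $d_{\mathcal G}$, even logarithmically. In part (a), the number of unlabeled examples matches the usual uniform convergence bound on the number of labeled ones.

For the Gaussian model, take $\alpha=0.01$ and $\varepsilon=0.009$. Part (b) gives worst-group error at most $0.03$, with probability $0.99$, from $O(1)$ labels and $O(D\log D)$ unlabeled examples. By Theorem 1, a supervised learner needs at least $D-1$ labels to bring its expected error below $0.49$.

### 3.4 Limits of semi-supervised learning

**Theorem 6.** *For every $\eta>0$ there are constants $k,\alpha,t,\kappa>0$ such that the following holds for all large $N$. There exist a known $\mu$, a class of $k$ binary hypotheses, and two admissible families $\mathcal W\subset\mathcal K$, each with at most $e^N$ shifts and with weights at most $1/\alpha$, such that:*

*(a) The family $\mathcal W$ consists of conditionings on groups. For this family, every learner with at most $\kappa N$ labels has $\mathbb E\,R(\hat f)\ge(2-\eta)\,\mathrm{OPT}$ for some labeling.*

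*(b) For the family $\mathcal K$, every such learner has $\mathbb E\,R(\hat f)\ge(3-\eta)\,\mathrm{OPT}$ for some labeling.*

*The labelings are deterministic and satisfy $\mathrm{OPT}\ge t$. The learner may output any randomized classifier.*

The dependence on $N$ is tight. By Hoeffding's inequality and a union bound, $O((N+\log k)/(\alpha\varepsilon)^2)$ labels give $\mathrm{OPT}+\varepsilon$. Thus, for a small fixed additive error, the label complexity of these problems drops from $\Theta(N)$ to $O(1)$ as the allowed factor passes from $2-2\eta$ to 2, or from $3-2\eta$ to 3.

The dependence on $\omega$ is necessary as well, for every family of reweightings.

**Proposition 7.** *Let $n\ge4$ and $1\le d\le n$, and suppose that $\mu(x)\le1/n$ for all $x$. For every admissible family of reweightings there is a class of VC dimension at most $d$ with the following property. Every learner that knows $\mu$ and has $n$ labels satisfies $\mathbb E\,R(\hat f)\ge\omega(d/n)/32$ for some labeling with $\mathrm{OPT}=0$.*

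For comparison, Corollary 3 with $\delta=1/n$ gives, for every $\lambda\in(0,1]$,
$$
\mathbb E\,R(\hat p)\le(2+\lambda)\,\mathrm{OPT}+\frac{C\log n}{\lambda}\,\omega(d/n).
$$

## 4 Self-training for distributional robustness

We keep the two stages of robust self-training [2], but the first stage now uses the unlabeled data and the shift family. For conditional distributions $p$ and $q$, define the Hellinger affinity
$$
A(p,q)=\mathbb E_{x\sim\mu}\sum_y\sqrt{p(y\mid x)\,q(y\mid x)}\in[0,1].
$$
This function is jointly concave.

> **Meta-Algorithm 1: self-training with convex sets of labelings**
>
> **Input:** labeled data $(x_i,y_i)_{i\le n}$, input distribution $\mu$, family $\mathcal K$, finite class $\mathcal H$.
>
> 1. Let $\mathcal C_1,\dots,\mathcal C_J$ be the nonempty sets among $\{q:R(h;q)\le t\}$, for $h\in\mathcal H$ and $t\in\{0,\frac1n,\dots,1\}$. Let $\mathcal C_0$ contain only the uniform conditional distribution. Set $\pi_0=\dots=\pi_J=1$.
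> 2. For $i=1,\dots,n$, choose $p_i$ and $q_{i,j}\in\mathcal C_j$ that jointly maximize $\sum_j\pi_jA(p_i,q_{i,j})$. Then read $(x_i,y_i)$ and update, for every $j$,
> $$\pi_j\leftarrow\pi_j\sqrt{q_{i,j}(y_i\mid x_i)/p_i(y_i\mid x_i)}.$$
> 3. Form the pseudo-labels $\hat p=\frac1n\sum_ip_i$.
> 4. Return $\hat p$ and $\hat h\in\arg\min_{h\in\mathcal H}R(h;\hat p)$.

Each $\mathcal C_j$ is compact and convex, because $R(h;\cdot)$ is a supremum of linear functions. Each round of step 2 is therefore a convex program.

The pseudo-labels need not approach $p^\star$, and the algorithm never estimates OPT. Its guarantee is one-sided: an optimal hypothesis has robust error at most about OPT on the pseudo-labels too. One triangle inequality then gives the factor 2, and a second gives the factor 3.

## 5 Related work

**Unlabeled data and adversarial robustness.** Carmon et al. [2] and Uesato et al. [3] analyze self-training in the model of [1]. Attias, Hanneke and Mansour [4] give a distribution-free theory. In its agnostic case they prove an upper bound of 3 and a lower bound of 3/2 on the factor, when labels are measured by a robust variant of the VC dimension. These settings involve no reweighting. Montasser [5] and Hanneke and Shaeiri [6] recently showed that adversarially robust learning has sample complexity linear in the VC dimension, for every perturbation map, without unlabeled data. Theorem 1 rules out a supervised analogue for subpopulation shift.

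**Distributional robustness.** Worst-group and covariate-shift objectives are studied in [7, 8]. Guarantees for classes of density ratios [9], overlapping groups [10] and transformations [11] depend on the complexity of the family. They compete with their benchmarks without a multiplicative loss, so they are consistent with Theorem 6. Multi-distribution learning with $k$ sources takes $\tilde\Theta((d+k)/\varepsilon^2)$ examples [12, 13]. That model allows sampling from each source, and the sources may have different labelings. Our model has one labeling and labeled data from one distribution. Wegel et al. [14] use pseudo-labels in multi-objective learning with Bregman losses. There, unlabeled data pays for the complexity of the joint model, while each task has its own labels.

**Hypothesis selection.** The factors 2 and 3 have counterparts in density estimation. Yatracos's minimum-distance method [15] gives the factor 3. Bousquet, Kane and Moran [16] show that the optimal factor is 3 for proper estimators and 2 for improper ones. We borrow their idea of finding a point that is no farther from a candidate than the truth is. In contrast to their result, the factor 3 in Theorem 6(b) holds for improper learners. Hu, Peale and Reingold [17] use a known marginal to fool a large class of distinguishers with a sample size governed by the entropy of the predictor class. Theirs is the closest use of the marginal that we know, although the objective differs.

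**Estimation with convex sets.** Hellinger tests between convex sets go back to Le Cam and Birgé [18]. Appel and Kosoy [19] construct an online estimator for models that are convex sets of distributions. Lemma 1 is a variant of that idea, for which we give a direct proof. The iterative updates in Theorems 4 and 5(b) use the standard multiaccuracy argument [20].

## 6 Conclusion

For admissible families of label-preserving shifts with bounded weights, knowledge of the input distribution removes the complexity of the family from the label count. The price is exactly a factor of 2 in the error for reweightings, and a factor of 3 in general. Three questions remain. Can these guarantees be attained efficiently, given optimization oracles for the hypotheses and the shifts? Can the dependence on $\varepsilon$ in Theorems 4 and 5(b) be made quadratic? And what is possible when the weights also depend on the label?

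# Supplementary Material

## A Proofs

We use two standard results.

**Covering [21].** Let $\mathcal H$ have VC dimension $d$, and let $r\in(0,1]$. Under any probability measure, $\mathcal H$ has an $r$-cover of size at most $e(d+1)(2e/r)^d$. Here an $r$-cover is a subset of $\mathcal H$ such that every hypothesis disagrees with one of its members with probability at most $r$.

**Relative deviations [22, Theorem 5.1].** Let a class of events have growth function $S$, and let $\hat P$ be the empirical measure of $m$ independent draws from $P$. With probability at least $1-\delta$, every event $E$ in the class satisfies
$$
|P(E)-\hat P(E)|\le\sqrt{P(E)\,\zeta}+\zeta,\qquad\zeta=\frac{4\log(8S(2m)/\delta)}m.\tag{2}
$$

### A.1 Estimating a point near a convex set

**Lemma 1.** *Run steps 2 and 3 of Meta-Algorithm 1 with any nonempty compact convex sets $\mathcal C_1,\dots,\mathcal C_J$. Fix $j$ with $p^\star\in\mathcal C_j$. With probability at least $1-\delta$, some $q\in\mathcal C_j$ satisfies*
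$$
1-A(\hat p,q)\le\frac{\log((J+1)/\delta)}n .
$$

*Proof.* Only inputs in the support of $\mu$ matter. We first show that the total weight never increases. In round $i$, let
$$
\psi_x(y)=\sum_l\pi_l\sqrt{q_{i,l}(y\mid x)}.
$$
The objective equals $\mathbb E_x\langle\sqrt{p_i(\cdot\mid x)},\psi_x\rangle$. By Cauchy–Schwarz, optimality forces $\sqrt{p_i(\cdot\mid x)}=\psi_x/\|\psi_x\|_2$. Since $\mathcal C_0$ consists of the uniform distribution, induction shows that $\pi_0$ and all entries of $p_i$ remain positive. The updates are therefore well defined. The total weight after the update is
$$
\frac{\psi_{x_i}(y_i)}{\sqrt{p_i(y_i\mid x_i)}}=\|\psi_{x_i}\|_2\le\sum_l\pi_l,
$$
by the triangle inequality. In particular, $\pi_j\le J+1$ at all times.

Next, suppose that $\pi_j>0$ at the start of round $i$. Then $q_i:=q_{i,j}$ maximizes $A(p_i,\cdot)$ on $\mathcal C_j$. By convexity, the right derivative at zero of
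$$
s\mapsto A\big(p_i,(1-s)q_i+sp^\star\big)
$$
is nonpositive. If $q_i(y\mid x)=0<p^\star(y\mid x)$ anywhere, this derivative would be $+\infty$. So this does not occur, and $\pi_j$ remains positive almost surely. The derivative is $\frac12\sum\mu\,(p^\star-q_i)\sqrt{p_i/q_i}$, summed over the pairs $(x,y)$ with $q_i>0$. Hence, conditionally on the earlier rounds,
$$
\mathbb E\sqrt{\frac{p_i(y_i\mid x_i)}{q_i(y_i\mid x_i)}}\le A(p_i,q_i)\le e^{-(1-A(p_i,q_i))}.
$$
Write $\pi_j^{(i)}$ for the weight after round $i$. We have shown that
$$
\frac1{\pi_j^{(i)}}\exp\Big(\sum_{l\le i}\big(1-A(p_l,q_l)\big)\Big)
$$
is a nonnegative supermartingale starting at 1. By Markov's inequality, with probability at least $1-\delta$,
$$
\sum_{i\le n}\big(1-A(p_i,q_i)\big)\le\log\frac{\pi_j^{(n)}}\delta\le\log\frac{J+1}\delta.
$$
Take $q=\frac1n\sum_iq_i\in\mathcal C_j$ and use the joint concavity of $A$. ∎

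### A.2 Performance of the semi-supervised estimator

**Lemma 2.** *For admissible $\mathcal K$, conditional distributions $p,q$, a deterministic classifier $h$ and any classifier $f$:*

*(a) $R_{\mathcal W}(p;p^\star)\le R_{\mathcal W}(h;p)+R_{\mathcal W}(h;p^\star)$.*

*(b) $|R(f;p^\star)-R(f;p)|\le R_{\mathcal W}(p;p^\star)$.*

*(c) If $1-A(p,q)\le\gamma$, then $\sqrt{R(f;p)}\le\sqrt{R(f;q)}+\sqrt{2\omega(\gamma)}$.*

*Proof.* Given $x$, draw $y\sim p^\star(\cdot\mid x)$ and $\tilde y\sim p(\cdot\mid x)$ independently. Then $\mathrm{err}_w(p;p^\star)=\mathbb E[w(x)1\{\tilde y\ne y\}]$. Part (a) follows from
$$
1\{\tilde y\ne y\}\le1\{h(x)\ne\tilde y\}+1\{h(x)\ne y\}.
$$
For (b), the loss of any prediction changes by at most $1\{\tilde y\ne y\}$ when $y$ is replaced by $\tilde y$. The two errors under $K$ thus differ by at most $\mathbb E[w_K(x)1\{\tilde y\ne y\}]$, and $w_K\in\mathcal W$.

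For (c), fix $K$ and let $\ell(x,y)=\sum_{x'}K(x,x')\,\mathbb P(f(x')\ne y)$, so that $0\le\ell(x,y)\le w_K(x)$. The number $\sqrt{\mathrm{err}_K(f;p)}$ is the Euclidean norm of $\sqrt p$ with weights $\mu(x)\ell(x,y)$. In this norm,
$$
\|\sqrt p-\sqrt q\|^2\le2\,\mathbb E_\mu[w_K\phi],\qquad\text{where }\phi(x)=1-\sum_y\sqrt{p(y\mid x)q(y\mid x)}.
$$
Since $\phi\in[0,1]$ and $\mathbb E_\mu\phi\le\gamma$, the right side is at most $2\omega(\gamma)$. Apply the triangle inequality and take the supremum over $K$. ∎

*Proof of Theorem 2.* Let $h^\star$ attain OPT, and let $t$ be the smallest multiple of $1/n$ with $t\ge\mathrm{OPT}$. The set $\{q:R(h^\star;q)\le t\}$ contains $p^\star$, and $J+1\le2|\mathcal H|(n+1)$. By Lemmas 1 and 2(c), with probability at least $1-\delta$,
$$
\sqrt{R(h^\star;\hat p)}\le\sqrt{\mathrm{OPT}+1/n}+\sqrt{2\omega(\gamma)}\le\sqrt{\mathrm{OPT}}+\sqrt{6\omega(\gamma)}.
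$$
Here we used $1/n\le\omega(\gamma)$ and $1+\sqrt2\le\sqrt6$. Squaring gives
$$
R(h^\star;\hat p)\le\mathrm{OPT}+\Delta.\tag{3}
$$
Lemma 2(a) now yields $R_{\mathcal W}(\hat p;p^\star)\le2\,\mathrm{OPT}+\Delta$. Since $R(\hat h;\hat p)\le R(h^\star;\hat p)$, Lemma 2(b) yields $R(\hat h)\le3\,\mathrm{OPT}+2\Delta$. ∎

*Proof of Corollary 3.* Apply Theorem 2 to a $(1/n)$-cover of $\mathcal H$ under $\mu$. The logarithm of its size is $O(d\log n)$. Since the shifts only reweight, its best member has robust error at most $\mathrm{OPT}+\omega(1/n)$. The inequality $\omega(a\gamma)\le a\,\omega(\gamma)$ absorbs the constants. ∎

### A.3 VC classes under general shifts

*Proof of Theorem 4.* For $K$ in the convex hull of $\mathcal K$, define
$$
\phi_{K,h}(x)=\sum_{x'}K(x,x')(1-2h(x')).
$$
Then $|\phi_{K,h}|\le w_K\le B$, so $\mathbb E_\mu\phi_{K,h}^2\le B$. Moreover,
$$
\mathrm{err}_K(h;p)-\mathrm{err}_K(h;p^\star)=\mathbb E\big[\phi_{K,h}(x)(p(x)-y)\big].\tag{4}
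$$
Fix an $(\varepsilon/B)$-cover $\mathcal H_0$ of $\mathcal H$ under $\mu$. For a current guess $p:\mathcal X\to[0,1]$, form the following list of pairs $(K,h)$. This requires no new labels.

- For each $h\in\mathcal H_0$, include $(w_h,h)$, where $w_h$ attains $R_{\mathcal W}(h;p)$.
- Let $(f_p,K_p)$ be a saddle point of $\mathrm{err}_K(f;p)$, with $f$ ranging over mixtures of $\mathcal H$ and $K$ over the convex hull of $\mathcal K$. It exists because the payoff is bilinear and both sets are compact and convex, once kernels are restricted to the support of $\mu$. Let $\mathcal H_p$ be an $\varepsilon$-cover of $\mathcal H$ under the measure $\sum_x\mu(x)K_p(x,\cdot)$, whose mass is at most 1. Include $(K_p,h)$ for each $h\in\mathcal H_p$.

The logarithm of the length of the list is $O(d\log(B/\varepsilon))$.

Start with $p\equiv0$. In each round, estimate (4) for every listed pair using
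$$
O\big(B^2\varepsilon^{-2}(d\log(B/\varepsilon)+\log(1/\delta))\big)
$$
fresh labeled examples. By Hoeffding's inequality, with probability at least $1-\delta$, all estimates in the first $\lfloor B/\varepsilon^2\rfloor+1$ rounds are within $\varepsilon$ of their means. We allow only this many rounds, and work on this event.

If some estimate exceeds $2\varepsilon$, replace $p$ by $p-(\varepsilon/B)\phi_{K,h}$, clipped to $[0,1]$. This decreases $\mathbb E_\mu(p-p^\star)^2$ by at least $2\varepsilon^2/B-\varepsilon^2/B=\varepsilon^2/B$. So there are at most $B/\varepsilon^2$ updates. When no estimate exceeds $2\varepsilon$, output $f_p$. At that point (4) is at most $3\varepsilon$ for every listed pair.

Let $h'\in\mathcal H_0$ approximate an optimal hypothesis $h^\star$. Then $R_{\mathcal W}(h';p^\star)\le\mathrm{OPT}+\varepsilon$, and the pair $(w_{h'},h')$ gives $R_{\mathcal W}(h';p)\le\mathrm{OPT}+4\varepsilon$. By Lemma 2(a),
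$$
R_{\mathcal W}(p;p^\star)\le2\,\mathrm{OPT}+5\varepsilon.
$$
Let $h''\in\mathcal H_p$ approximate $h^\star$. The saddle point property gives
$$
R(f_p;p)\le\mathrm{err}_{K_p}(h'';p)\le\mathrm{err}_{K_p}(h'';p^\star)+3\varepsilon\le\mathrm{OPT}+4\varepsilon.
$$
By Lemma 2(b), $R(f_p)\le3\,\mathrm{OPT}+9\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

### A.4 Finitely many unlabeled examples

*Proof of Theorem 5.* It suffices to obtain additive error $O(\varepsilon)$.

**Forming a pool.** Draw indices $i_1,\dots,i_n$ independently and uniformly from $[m]$. Place a different labeled example at each distinct index drawn, and fill the remaining positions with unlabeled examples. Including its hidden labels, the pool is an independent sample of size $m$, and it is independent of the indices. Conditionally on the pool, the examples at $i_1,\dots,i_n$ are therefore independent uniform draws from it.

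Regard $[m]$ as a finite input space with a known uniform distribution $\hat\mu$. Use the reweightings $1_G/\max\{\hat\mu(G),\alpha\}$, and write $\hat R$ and $\widehat{\mathrm{err}}_G$ for the resulting errors. This family is admissible and has $\omega(\gamma)\le\gamma/\alpha$.

**Uniform convergence.** Put $T=\lceil1/(\alpha\varepsilon^2)\rceil$. For part (a), let $\mathcal F=\mathcal H$. For part (b), add to $\mathcal F$ every function obtained from zero by at most $T$ updates of the form
$$
f\leftarrow\mathrm{clip}_{[0,1]}\big(f-\varepsilon\,1_G\,(1-2h)\big),\qquad G\in\mathcal G,\ h\in\mathcal H.\tag{5}
$$
Consider the events $\{(x,y):x\in G,\ |f(x)-y|>u\}$, for $G\in\mathcal G$, $f\in\mathcal F$ and $u\in\mathbb R$. By the Sauer–Shelah lemma, $\log S(2m)$ is $O((d+d_{\mathcal G})\log m)$ in part (a) and $O(T(d+d_{\mathcal G})\log m)$ in part (b). In both cases, (2) holds with $\zeta\le\alpha\varepsilon^2$, with probability at least $1-\delta/2$.

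Fix $G$ and put $a=\max\{\mu(G),\alpha\}$. Each event above that is contained in $G$ has deviation at most $2\varepsilon a$. Integrating over $u\in[0,1]$ gives this bound for the numerator of (1), and taking $u<0$ gives it for the denominator. Since the empirical ratio is at most 1,
$$
|R(f)-\hat R(f)|\le4\varepsilon\qquad\text{for all }f\in\mathcal F.\tag{6}
$$

**Part (a).** Run Meta-Algorithm 1 on the pool, with a $(1/n)$-cover $\mathcal H_0$ of $\mathcal H$ under $\hat\mu$. Let $h'$ minimize $\hat R$ over $\mathcal H_0$. By (6) and the assumption on $n$,
$$
\hat R(h')\le\mathrm{OPT}+4\varepsilon+\frac1{\alpha n}\le\mathrm{OPT}+5\varepsilon.
$$
Apply Theorem 2 with confidence parameter $\delta/2$. Since $\log|\mathcal H_0|=O(d\log n)$, the assumption on $n$ gives $\Delta\le\varepsilon$. Hence $\hat R(\hat h)\le3\hat R(h')+2\varepsilon$, and (6) proves (a).

**Part (b).** The pseudo-labels $\hat p$ are defined only on the pool, so we distill them into $\mathcal F$. Start with $f\equiv0$. While some $h\in\mathcal H_0$ and $G\in\mathcal G$ satisfy
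$$
\widehat{\mathrm{err}}_G(h;f)>\widehat{\mathrm{err}}_G(h;\hat p)+\varepsilon,
$$
apply (5). With $\hat a=\max\{\hat\mu(G),\alpha\}$, this inequality says that $\mathbb E_{\hat\mu}[1_G(1-2h)(f-\hat p)]>\varepsilon\hat a$. The update therefore decreases $\mathbb E_{\hat\mu}(f-\hat p)^2$ by at least
$$
2\varepsilon^2\hat a-\varepsilon^2\hat\mu(G)\ge\alpha\varepsilon^2.
$$
The loop stops within $T$ steps, so its output $f$ lies in $\mathcal F$.

By the stopping rule and (3), $\hat R(h';f)\le\hat R(h')+2\varepsilon$. Lemma 2(a) gives $\hat R(f)\le2\hat R(h')+2\varepsilon$, and (6) proves (b). ∎

### A.5 Lower bound in the Gaussian model

*Proof of Theorem 1.* The hypothesis $h_j$ errs exactly on type II. Suppose that a group contains $\xi$ with probability $s$. Then the mistakes of $h_j$ in this group have mass $\alpha s$, and the group has mass at least $(1-\alpha)s$. Thus $\mathrm{OPT}\le\alpha/(1-\alpha)$.

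For the lower bound, draw $v$ and $j$ uniformly, and give the learner $D-2$ examples with all their labels. The group $\{\langle v,z\rangle\ge\tau\}$ consists exactly of type I and has mass $\alpha$. So $\mathbb E\,R(\hat f)$ is at least the probability that $\hat f$ fails to predict $j$ at a fresh type I input. We show that the sample and this input together reveal almost nothing about $j$.

The joint law of the training pairs $(b_i,y_i)$ does not depend on $j$, so condition on them. Each value of $j$ then determines a vector $e^{(j)}\in\{0,1\}^{D-1}$ that marks the type I points, including the fresh one.

Let $Z$ be the $D\times(D-1)$ matrix of all the $z$-vectors. Since $v$ is uniform, the law of $Z$ given $j$ is invariant under orthogonal transformations of $\mathbb R^D$. Given $Z^\top Z$, the matrix $Z$ is therefore uniform on its orbit, for either value of $j$. Since the Gaussian parts are orthogonal to $v$,
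$$
Z^\top Z=W+\tau^2e^{(j)}e^{(j)\top},
$$
where $W$ is a $(D-1)\times(D-1)$ Wishart matrix with $D-1$ degrees of freedom.

The matrix $W$ has a density on the space of symmetric matrices, and translation is continuous in $L^1$. There are finitely many possible vectors $e^{(j)}$. So for small enough $\tau$, the two conditional laws are within total variation distance $0.02$, whatever the values of $(b_i,y_i)$. Every prediction of $j$ then fails with probability at least $0.49$. The bound for some fixed $(v,j)$ follows by averaging. ∎

### A.6 Optimality of the factors

*Proof of Theorem 6.* Let $k\ge17$ be a prime, to be chosen large, and put $t=k^{-1/2}$.

**A code.** For some $\kappa=\kappa(k)\in(0,1/k]$ and all large $N$, there is a linear code with words $c=(c_0,\dots,c_N)\in\mathbb F_k^{N+1}$ such that:

1. it has at most $e^{N/(4k)}$ words;
2. distinct words agree in at most $2N/k$ of the positions $1,\dots,N$;
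3. any $s=\lfloor\kappa N\rfloor+2$ positions of a uniformly random word are independent and uniform.

To see this, take a random generator matrix with $r=\lfloor N/(4k\log k)\rfloor$ rows. By the Chernoff bound, a nonzero message produces more than $2N/k$ zeros among positions $1,\dots,N$ with probability at most $e^{-N/(3k)}$. A union bound gives property 2 with probability tending to 1. Some $s$ columns are linearly dependent with probability at most $\binom{N+1}sk^{s-r}$. This tends to 0 if $\kappa$ is small enough, which gives property 3.

**Inputs and hypotheses.** Put $\nu=(2k^2+1/t-2)^{-1}$. The input space has three parts:

- a grid of points $(\sigma,i,a,u)\in\{0,1\}\times\mathbb F_k\times[N]\times\mathbb F_k$, of equal mass and total mass $2k^2\nu\ge1/2$;
- two atoms $o_0$ and $o_1$, of masses $\nu/t-3\nu$ and $\nu$;
- a cube of points $z\in\{0,1\}^{\mathbb F_k}$, of mass zero.

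For $j\in\mathbb F_k$, the hypothesis $h_j$ equals 1 on grid points with $(\sigma,i)=(1,j)$, on $o_1$, and on cube points with $z_j=1$. It equals 0 elsewhere.

Each codeword $c$ defines a labeling. A grid point has label $1\{u=c_a\}$, the atom $o_0$ has label 0, and the atom $o_1$ has label 1.

**Shifts.** For each codeword $c$, define the group
$$
G_c=\{(\sigma,c_0,a,c_a):\sigma\in\{0,1\},\ a\in[N]\}\cup\{o_0,o_1\}.
$$
Its mass is $\alpha:=\nu/t$. Conditionally on $G_c$, the grid points with $\sigma=0$, those with $\sigma=1$, and the atom $o_1$ each have mass $t$. The atom $o_0$ has mass $1-3t\ge t$.

Let $\mathcal W$ consist of the trivial reweighting and the conditionings on the groups $G_c$. Let $\mathcal K$ contain, in addition, a shift $K_c$ for each codeword. This shift first conditions on $G_c$. Then, for each $y\in\{0,1\}$, it moves mass $t$ from $o_y$ to the uniform distribution on $\{z:z_{c_0}=y\}$. Both families are admissible, have weights at most $1/\alpha$, and have at most $e^N$ members.

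**The value of OPT.** Let $c$ be the true codeword and $j=c_0$. The unshifted error of $h_j$ is at most $2/k\le t$. Under $K_{c'}$, property 2 gives the following upper bounds on its error. For $G_{c'}$, omit the last column.

| Case | $\sigma=0$ | $\sigma=1$ | Moved mass |
|---|---|---|---|
| $c'=c$ | $t$ | 0 | 0 |
| $c'\ne c$ and $c'_0=j$ | $2t/k$ | $t$ | 0 |
| $c'_0\ne j$ | $2t/k$ | $2t/k$ | $t$ |

Every hypothesis errs on all points of $G_c$ with $\sigma=0$. Hence, for both families,
$$
t\le\mathrm{OPT}\le t(1+4/k).\tag{7}
$$

**The learner's error.** Draw $c$ uniformly from the code. Let $I$ be the set of indices $a$ that occur in the training inputs, so that $|I|\le\kappa N\le N/k$. Condition on the training inputs, on $(c_a)_{a\in I}$, and on the learner's randomness. This fixes its output $f:\mathcal X\to[0,1]$. By property 3, $(c_0,c_a)$ is still uniform on $\mathbb F_k^2$ for each $a\notin I$.

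Let $\theta$ be the average of $f$ on the grid. Only a $1/k$ fraction of the grid has label 1, and the grid has mass at least $1/2$. The unshifted error therefore shows that $\theta\le2R(f)+1/k$.

The average of $f$ on the grid points of $G_c$ has conditional expectation at most $\theta+1/k$. All these points have label 1. Their expected contribution to the error under $G_c$, or under $K_c$, is thus at least
$$
2t\big(1-2\,\mathbb E R(f)-2/k\big).
$$
For the family $\mathcal W$, rearranging gives
$$
\mathbb E R(f)\ge\frac{t\,(2-4/k)}{1+4t}.\tag{8}
$$

Under $K_c$, a further mass $2t$ is uniform on the cube and has label $z_{c_0}$. The functions $2z_j-1$ are orthonormal on the cube, and $|2f-1|\le1$. By Bessel's inequality and Cauchy–Schwarz,
$$
\frac1k\sum_j\mathbb E_z\big[(2f(z)-1)(2z_j-1)\big]\le k^{-1/2}.
$$
Since $c_0$ is uniform, the moved mass contributes expected error at least $t(1-k^{-1/2})$. For the family $\mathcal K$ we obtain
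$$
\mathbb E R(f)\ge\frac{t\,(3-4/k-k^{-1/2})}{1+4t}.\tag{9}
$$
By averaging, each of (8) and (9) holds for some fixed codeword. Comparing with (7) and taking $k$ large proves the theorem. ∎

### A.7 Necessity of the amplification term

*Proof of Proposition 7.* Let $w$ attain $\omega(d/n)$, and sort the inputs in decreasing order of $w$. Since each input has mass at most $1/n$, we can cut this list into consecutive blocks of mass in $[1/n,2/n]$, except that the last block may be lighter.

Let $U$ be the union of the first $d$ blocks, or of all blocks if there are fewer. It is an initial segment of mass at least $d/n$, so $\mathbb E_\mu[w1_U]\ge\omega(d/n)$. Let $\mathcal H$ consist of all binary functions that are constant on each block in $U$ and zero outside $U$. Its VC dimension is at most $d$.

Label the data by a uniformly random member of $\mathcal H$, so that $\mathrm{OPT}=0$. Each block in $U$ is missed by the sample with probability at least $(1-2/n)^n\ge1/16$. On a missed block, any prediction is wrong with probability $1/2$. Hence
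$$
\mathbb E R(\hat f)\ge\mathbb E\,\mathrm{err}_w(\hat f;p^\star)\ge\frac{\mathbb E_\mu[w1_U]}{32}\ge\frac{\omega(d/n)}{32},
$$
and the same bound holds for some fixed labeling. ∎
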